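\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bba}{\bm{\alpha}}

\begin{document}

\title{A Short Proof of Optimality for Small-Budget Multifidelity Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the optimality theorem of Gruber, Gunzburger, Ju, and Wang for multifidelity Monte Carlo (MFMC) estimation with a small budget. The proof takes one weighted harmonic mean of two sampling strategies, and needs no multipliers, derivatives, or formula for the relaxed solution. As in the original argument, the sampling numbers which have not been fixed are real. When they must also be integers, the assertion is shown to fail in general, but to hold for models chosen by the standard selection algorithm.
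\end{abstract}

\maketitle

\section{Introduction}

Multifidelity Monte Carlo (MFMC) estimation reduces the variance in a computed expectation by sharing a budget between an expensive model and its surrogates. The standard method \cite{pwg} finds this division by solving a continuous relaxation of an integer program, which for small budgets can prescribe less than one evaluation of the expensive model. Gruber, Gunzburger, Ju, and Wang \cite{ggjw} repair this by setting the first such sampling number to one, solving again for the rest, and repeating. Their main result \cite[Theorem 3.3]{ggjw} is that each of these assignments is optimal. Its proof solves a system of Karush--Kuhn--Tucker (KKT) conditions, substitutes the solution into the mean squared error (MSE), and differentiates the result twice.

This work replaces all three steps with one comparison (c.f. Theorem~\ref{thm:main}). Any strategy which evaluates the model in question more than once is averaged harmonically with the relaxed solution, producing a feasible strategy which evaluates it exactly once and has no larger MSE. The conditions on costs and correlations used in \cite{ggjw} are not needed.

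The meaning of ``optimal'' requires some care. The theorem in \cite{ggjw} is worded in terms of the integer program, but its proof keeps the later sampling numbers real. Theorem~\ref{thm:main} establishes everything shown there. The fully integer reading is a different assertion, and is settled separately in Section~\ref{sec:int}: it is false under the standing hypotheses of \cite{ggjw}, and true if the models also come from the selection algorithm used in that paper. The short proof does not depend on that Section.

It remains to place the argument among earlier work. Passing to reciprocal sample sizes is an old device in survey sampling \cite{kokan}, and Liang \cite{liang} recently used it to show uniqueness in the subproblems of a variance-constrained MFMC method. Moving along a segment toward a relaxed minimizer until a constraint becomes active is folklore in convex optimization. No novelty is claimed for either idea; the observation here is that together they give the entire theorem. Fixing variables at violated bounds is the pegging method of resource allocation \cite{bitran}. The closest result of this kind is due to W\'ojciak \cite{wojciak}, who treats stratified sampling with lower bounds (but no ordering constraints) using KKT conditions and a monotonicity lemma. Relaxed MFMC allocation has also been solved by isotonic optimization in \cite{stanley}. Finally, the accounting of gains one sample at a time in Section~\ref{sec:int} is familiar from exact integer allocation, e.g. \cite{wright}. The next Section fixes notation.

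\section{Overview of the Sampling Problem}\label{sec:overview}

Consider models $f^1,\dots,f^k$ with costs $w_j>0$, variances $\sigma_j^2>0$, and correlations $\rho_j$ with the high-fidelity model $f^1$. Put $\rho_{k+1}=0$, and let the budget satisfy $p\geq\sum_j w_j$. For sampling numbers $\bb m$ and weights $\bba$, the MFMC estimator of \cite{pwg} has MSE
\[
e(\bb m,\bba)=\frac{\sigma_1^2}{m_1}+\sum_{j=2}^k\left(\frac1{m_{j-1}}-\frac1{m_j}\right)\left(\alpha_j^2\sigma_j^2-2\alpha_j\sigma_j\sigma_1\rho_j\right).
\]
A real vector $\bb m$ will be called \emph{admissible} if
\[
1\leq m_1\leq\dots\leq m_k,\qquad \bb w\cdot\bb m\leq p.
\]
The mixed integer problem \cite[(3)]{ggjw} is to minimize $e$ over all weights and all admissible integer vectors. The last factor in $e$ equals $(\alpha_j\sigma_j-\rho_j\sigma_1)^2-\rho_j^2\sigma_1^2$, so the weights $\alpha_j^*=\rho_j\sigma_1/\sigma_j$ are optimal for every nondecreasing $\bb m$:
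\begin{equation}\label{eq:V}
e(\bb m,\bba)\geq e(\bb m,\bba^*)=\sigma_1^2V(\bb m),\qquad V(\bb m):=\sum_{j=1}^k\frac{a_j}{m_j},\qquad a_j:=\rho_j^2-\rho_{j+1}^2.
\end{equation}

The algorithm of \cite{ggjw} uses these weights throughout, and at its $i^{th}$ stage minimizes $V$ over
\[
K_i=\left\{\bb m\in\mathbb R^k \,:\, m_1=\dots=m_{i-1}=1,\quad 0<m_i\leq\dots\leq m_k,\quad \bb w\cdot\bb m\leq p\right\}.
\]
For $i=1$ this is the relaxation of the integer problem, and in general its solution $\bb x$ is what \cite{ggjw} calls the global minimizer of the Lagrangian $L^i$. If $x_i<1$, then $m_i$ is set to one and the next stage begins. Otherwise the algorithm returns $\lfloor\bb x\rfloor$.

\section{A Short Optimality Proof}\label{sec:proof}

The point of \eqref{eq:V} is that $V$ is linear in the reciprocals $1/m_j$. This leads directly to the main result, in which $i=1$ and $i>1$ correspond to the two assertions of \cite[Theorem 3.3]{ggjw}.

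\begin{theorem}\label{thm:main}
Let $\bb x$ minimize $V$ over $K_i$, and suppose $x_i<1$. Then the choice $m_i=1$ is optimal. That is, for every admissible $\bb m\in K_i$ with $m_i>1$ there is an admissible $\bb n\in K_i$ with $n_i=1$ and
\[
e(\bb n,\bba^*)\leq e(\bb m,\bba)\qquad\text{for all }\bba.
\]
The inequality is strict if $\bb x$ is the only minimizer.
\end{theorem}

\begin{proof}
Since $1/m_i<1<1/x_i$, there is $\theta\in(0,1)$ such that the vector $\bb n$ defined by
\[
\frac1{n_j}=\frac{\theta}{x_j}+\frac{1-\theta}{m_j},\qquad 1\leq j\leq k,
\]
has $n_i=1$. It inherits $n_1=\dots=n_{i-1}=1$ and $n_i\leq\dots\leq n_k$ from $\bb x$ and $\bb m$. A harmonic mean is at most the arithmetic mean, so $n_j\leq\theta x_j+(1-\theta)m_j$ and hence $\bb w\cdot\bb n\leq p$. Thus $\bb n$ is admissible, and
\[
V(\bb n)=\theta V(\bb x)+(1-\theta)V(\bb m)\leq V(\bb m),
\]
strictly so unless $\bb m$ is also a minimizer. The claim follows from \eqref{eq:V}.
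\end{proof}

Optimality of the algorithm up to its final rounding \cite[Corollary 3.3.1]{ggjw} follows at once.

\begin{corollary}
If the algorithm stops at stage $i$ with minimizer $\bb x$, then $(\bb x,\bba^*)$ minimizes $e$ over all admissible vectors and all weights.
\end{corollary}

\begin{proof}
The vector $\bb x$ is admissible because $x_i\geq1$. Applying Theorem~\ref{thm:main} as needed at stages $1,\dots,i-1$ moves any admissible vector into $K_i$ without increasing $V$, and $\bb x$ minimizes $V$ there.
\end{proof}

\begin{remark}\label{rem:formula}
The proof does not use the closed form of $\bb x$ from \cite[Lemma 3.2]{ggjw}, but this can also be checked in one line. The hypotheses of that lemma amount to
\begin{equation}\label{eq:C}
a_1,\dots,a_k>0,\qquad u_1<\dots<u_k,\qquad\text{where } u_j:=\sqrt{a_j/w_j}.
\end{equation}
Let $x_j=1$ for $j<i$ and $x_j=\tau u_j$ for $j\geq i$, with $\tau>0$ chosen so that $\bb w\cdot\bb x=p$. Then $\bb x\in K_i$ and $\tau^2a_j=w_jx_j^2$ for $j\geq i$, so every $\bb m\in K_i$ satisfies
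\[
\tau^2\left(V(\bb m)-V(\bb x)\right)=\sum_{j=i}^k\frac{w_j(m_j-x_j)^2}{m_j}+\left(p-\bb w\cdot\bb m\right).
\]
Hence $\bb x$ is the unique minimizer, and Theorem~\ref{thm:main} is strict in the setting of \cite{ggjw}. The identity does not use the ordering of $\bb m$. Therefore the same proof applies if the constraint $m_i\leq m_{i+1}$ is dropped when values of $m_i$ are compared, as it is in \cite{ggjw}.
\end{remark}

\section{Integer Sampling Numbers}\label{sec:int}

The simplified proof is now complete. This Section takes up a question which the argument in \cite{ggjw} does not address, namely whether $m_i=1$ remains optimal when all later sampling numbers are integers as well.

\subsection{A counterexample}
Let $N\geq100$ be an integer, put $\epsilon=1/N$, and define
\[
\bb w=(1,\,1-\epsilon,\,3\epsilon,\,\epsilon^3),\qquad \bb r=(1,\,3,\,4,\,N^2),\qquad p=4+5\epsilon.
\]
Let $a_j=w_jr_j^2/A$ with $A=\sum_jw_jr_j^2$, so that $A\bb a=(1,\,9-9\epsilon,\,48\epsilon,\,N)$. These data are realized by $f^j=\rho_jZ_1+(1-\rho_j^2)^{1/2}Z_j$, where $\rho_j^2=a_j+\dots+a_4$ and the $Z_j$ are independent standard normal variables. The costs decrease, and \eqref{eq:C} holds because $u_j=r_j/\sqrt A$. Even the criterion \cite[(6)]{ggjw} for MFMC to outperform simple Monte Carlo is met, since $\sum_j\sqrt{w_ja_j/w_1}=(4+10\epsilon)/\sqrt A<1$. By Remark~\ref{rem:formula}, the relaxed solution has
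\[
x_1=\frac{p}{\bb w\cdot\bb r}=\frac{4+5\epsilon}{4+10\epsilon}<1.
\]

An admissible integer vector with $m_1=1$ must have $m_2\leq2$, since otherwise its cost exceeds $1+3w_2+3w_3=4+6\epsilon$. It therefore satisfies $V>a_1+a_2/2$. However, $(2,2,2,N^2)$ costs exactly $p$ and has
\[
V=\left(\tfrac12+25\epsilon\right)a_1+\frac{a_2}2<a_1+\frac{a_2}2.
\]
So no integer optimum has $m_1=1$, and the fully integer statement needs a further hypothesis.

\subsection{Selected models}
In \cite{pwg,ggjw}, sampling is preceded by model selection. Among the subsets of the available models which contain $f^1$ and satisfy \eqref{eq:C}, this procedure returns one with the least predicted MSE $\sigma_1^2S^2/p$, where $S=\sum_j\sqrt{w_ja_j}$ and the $a_j$ are computed within the subset. (The costs are missing from the formula printed in \cite[Algorithm 1]{ggjw}; the criterion here is the one given by the accompanying text and \cite[(6)]{ggjw}.) Selection forces the relaxed sampling numbers to be well separated.

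\begin{lemma}\label{lem:sel}
Selected models satisfy
\begin{equation}\label{eq:sep}
\frac{2u_j}{u_l}+\frac{w_l}{w_j}\leq1,\qquad 1\leq j<l\leq k.
\end{equation}
In particular, $u_l>2u_j$ and $w_l<w_j$.
\end{lemma}

\begin{proof}
Deleting model $j+1$ replaces $\sqrt{w_ja_j}+\sqrt{w_{j+1}a_{j+1}}$ in $S$ by $\sqrt{w_j(a_j+a_{j+1})}$. Squaring and dividing by $w_ja_{j+1}$ shows that this fails to lower $S$ exactly when \eqref{eq:sep} holds with $l=j+1$. Now minimize $S$ over all subsets of the selected models which contain $f^1$. A minimizer satisfies \eqref{eq:sep} for consecutive indices, hence satisfies \eqref{eq:C} and was a candidate in the selection. So the selected set is itself a minimizer, and satisfies \eqref{eq:sep} for consecutive indices. The other cases follow since $u_j$ increases and $w_j$ decreases.
\end{proof}

This separation suffices for the integer statement, as does a simple condition on the costs.

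\begin{theorem}\label{thm:int}
Assume \eqref{eq:C}, and let the minimizer $\bb x$ of $V$ over $K_i$ have $x_i<1$. Suppose that either
\[
\text{\rm(a)}\ \ w_{i+1}+\dots+w_k\leq w_i,\qquad\text{or}\qquad\text{\rm(b)}\ \ \text{the models are the result of model selection.}
\]
Then every minimizer $\bb m$ of $V$ over the admissible integer vectors in $K_i$ has $m_i=1$.
\end{theorem}

\begin{proof}
Discard the first $i-1$ models along with their cost, and relabel so that $i=1$. By Remark~\ref{rem:formula}, the costs and $V$ can be rescaled so that $w_1=1$ and $V(\bb m)=\sum_jw_jx_j^2/m_j$. Suppose $m_1\geq2$. Removing one sample from the first model frees a budget of $1$ and raises $V$ by at most $x_1^2/2$. Minimality of $\bb m$ therefore implies:
\begin{quote}
$(*)$ An order-preserving addition of samples to the models $j\geq2$ which costs at most $1$ lowers $V$ by at most $x_1^2/2<1/2$.
\end{quote}
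Let $D=\{j:m_j<x_j\}$. Since $\bb w\cdot\bb m\leq\bb w\cdot\bb x$, it follows that $\sum_{j\in D}w_j(x_j-m_j)\geq m_1-x_1>1$.

\emph{Case 1: $\sum_{j\in D}w_j\leq1$.} This includes (a). Let $h_j=\lfloor x_j+1/2\rfloor$, and for an integer $t\geq1$ raise each $m_j$ with $j\geq2$ to
\[
n_j=\max\{m_j,\min\{m_j+t,h_j\}\}.
\]
This preserves order and changes only entries in $D$. Its cost $c(t)$ satisfies $c(1)\leq1$ and $c(t+1)\leq2c(t)$, while for large $t$ it is at least $\sum_{j\in D}w_j(x_j-m_j-1/2)>1/2$. Hence $1/2<c(t)\leq1$ for some $t$. Whenever $n_j>m_j$, there is the bound $m_jn_j\leq(h_j-1)h_j<x_j^2$. So $V$ falls by
\[
\sum_{j\geq2}\frac{w_jx_j^2(n_j-m_j)}{m_jn_j}\geq c(t)>\frac12,
\]
contradicting $(*)$.

\emph{Case 2: $\sum_{j\in D}w_j>1$.} Now (b) holds, so \eqref{eq:sep} holds with $x_j$ in place of $u_j$. Choose $q\in D$ such that $T=\{j\in D:j>q\}$ has total cost $s=\sum_{j\in T}w_j$ with $s\leq1<s+w_q$. Since $w_q<1$, the set $T$ is nonempty. Put $l=\min T$ and $X=x_l$. Then $x_q>m_q\geq2$, and \eqref{eq:sep} gives
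\begin{equation}\label{eq:facts}
X>2x_q>4,\qquad x_q\geq\frac{2x_1}{1-w_q}>\frac{2x_1}{s},\qquad w_q\geq w_l+\frac{2w_qx_q}{X}.
\end{equation}

A \emph{round} adds one sample to each model in $T$, from the last to the first. Any initial portion of $t\leq X$ rounds preserves order, because $j\in T$ and $j+1\notin T$ imply $m_{j+1}\geq x_{j+1}>2x_j>m_j+t$. If this portion costs $c>0$, it lowers $V$ by more than $cX/(X+t)$, since $x_j^2/(m_j(m_j+t))>X/(X+t)$ for $j\in T$.

First, let $t$ be the least integer with $ts\geq2x_1/3$. By \eqref{eq:facts}, $X>\max\{4,4x_1/s\}\geq\max\{4,6(t-1)\}\geq3t$. So $t$ rounds lower $V$ by more than $x_1/2$, and $(*)$ forces $ts>1$. As $s\leq1$ and $(t-1)s<2/3$, this gives $t=2$ and $s>1/2$.

Next, apply $(*)$ to one round. Apply it also to the longest portion of two rounds which costs at most $1$, noting that this costs more than $1-w_l$. The results are
\begin{equation}\label{eq:half}
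s<\frac12+\frac1{2X},\qquad w_l>\frac12-\frac1X>\frac14.
\end{equation}
In particular $2w_qx_q>1$, so $w_q>1/2$ and $x_q>4x_1$ by \eqref{eq:facts}.

If $m_{q+1}=m_q$, then $l=q+1$ and $m_l<X/2$, so one round would lower $V$ by more than $4w_lm_l/(m_l+1)>2/3$. Thus $m_{q+1}>m_q$, and $(*)$ applies to a single extra sample of model $q$:
\[
g:=\frac{w_qx_q^2}{m_q(m_q+1)}\leq\frac{x_1^2}2<\frac12.
\]
Since $w_qx_q^2>8x_1^2$, this forces $m_q\geq4$, and then $4w_q/5<g$ gives $w_q<5/8$. On the other hand, \eqref{eq:facts} and \eqref{eq:half} now give $w_q>1/2+3/X$. It follows that $X>24$ and $3s<1+w_q$.

Finally, let $r\geq2$ be the first index with $m_r=m_q$. Then $w_r\geq w_q$ and $w_rx_r^2\leq w_qx_q^2$, because $r<q$ implies $w_rx_r^2<x_q^2/4$. Remove one sample from each of models $1$ and $r$. This preserves order, frees a budget of at least $1+w_q$, and raises $V$ by less than
\[
\frac12+g\,\frac{m_q+1}{m_q-1}<\frac12+\frac56=\frac43.
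\]
Three rounds are now affordable, and they lower $V$ by more than $3sX/(X+3)>\frac32\cdot\frac{24}{27}=\frac43$. This contradicts the minimality of $\bb m$.
\end{proof}

\begin{remark}
Condition (a) holds at every stage in both numerical experiments of \cite{ggjw}. It is sharp in the sense that $w_i$ cannot be replaced by $Cw_i$ for any $C>1$, since the counterexample has $w_2+w_3+w_4=(1+2\epsilon+\epsilon^3)w_1$.
\end{remark}

\section{Conclusion}
The optimality theorem for small-budget MFMC has been derived from two facts: the MSE is linear in the reciprocal sampling numbers, and harmonic averaging respects both their ordering and the budget. This gives Theorem~\ref{thm:main} with no conditions on the costs or correlations. For integer sampling the assertion can fail, but Theorem~\ref{thm:int} shows that it holds after model selection. In that setting, every sampling number which the algorithm of \cite{ggjw} fixes at one is also equal to one in every exact integer optimum. The optimal rounding of the remaining entries has not been considered here.

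\end{document}
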